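# Vertex-Disjoint Packing of Two Steiner Trees: A Tight Square-Root Gap on 3-Connected Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Consider the problem of connecting as many terminals as possible by two vertex-disjoint Steiner trees (2VPST). Uchoa and Poggi de Aragão solve it by branch-and-cut, using separator, lifted separator and cross inequalities. This work determines the worst-case strength of that approach on 3-connected planar graphs. Solutions and bounds are measured by their gain over the trivial value, half of the terminal weight. With $k$ terminals, the crosses alone overestimate the optimal gain by a factor $O(\sqrt k)$. A family of instances shows that the factor remains $\Omega(\sqrt k)$ after adding complete descriptions of both one-tree polyhedra and all valid inequalities with integer coefficients and bounded right-hand side. On related instances, any branch-and-cut that uses these cuts and branches on single variables needs exponentially many nodes.*

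**Keywords:** Steiner trees, Planar graphs, Integrality gap, Branch-and-Cut, Schnyder woods.

## 1 Introduction

An instance of 2VPST consists of a connected graph $G=(V,E)$ and two disjoint sets $N_1,N_2$ of weighted terminals, $k$ in all. The task is to split $V$ into connected sets $T_1,T_2$ so as to minimize the weight of the *unconnected* terminals, those in $N_1\setminus T_1$ or $N_2\setminus T_2$. Uchoa and Poggi de Aragão [10] start from the polyhedra of the two separate trees and lift their facets. The resulting inequalities, above all the *$p$-crosses*, gave almost exact bounds in their experiments on planar instances.

This work asks what those inequalities guarantee, and whether better inequalities of the same kind could guarantee more. Half of the terminal weight can always be connected by giving the whole graph to one tree. We therefore compare bounds and solutions by their *gain* over that value. For 3-connected planar graphs we show that:

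1. The crosses overestimate the optimal gain by a factor $O(\sqrt\tau)$ if the terminals lie on $\tau$ faces, hence always by $O(\sqrt k)$. A solution meeting this guarantee can be found in polynomial time (Theorem 2).
2. The factor can be $\Omega(\sqrt k/\rho)$ even with every facet of the one-tree polyhedra and every valid integer inequality with right-hand side at most $\rho$. The crosses and the lifted separators with integer coefficients have $\rho=1$ (Theorem 1).
3. With these cuts, branching on variables can require $2^{\Omega(|V|/\rho^2)}$ nodes (Theorem 3).

The one-tree polyhedron has since been studied by Wang et al. [11], and an edge version of the packing polyhedron by Chimani et al. [4]. We know of no earlier bounds on the gaps above, other than the trivial factor $k$.

The closest previous work is in graph minors. Aprile et al. [1] relate the weights of connected bipartitions to rooted $K_{2,t}$ minors. Böhme and Mohar [3] and Fiorini et al. [7] relate these minors to face covers. Two ideas are taken from [7]: our instances are modified *windmill* graphs, and Lemma 6 uses chains and antichains in a Schnyder wood. That paper obtains a fourth-root bound for single vertices, whereas we need a square-root bound for paths.

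## 2 Formulation

We keep the terminology of [10]. For a vector $a$ and a vertex-set $U$, write $a(U)=\sum_{i\in U}a_i$.

**Definition 1** *A* v-tree *is a vertex-set that is empty or induces a connected subgraph. It is a* double v-tree *if its complement is also a v-tree. The polyhedra $P$, $P_1$ and $P_2$ are the convex hulls of the incidence vectors of the double v-trees, the v-trees and the complements of v-trees, respectively.*

The variable $x_i$ is 1 if $i\in T_1$ and 0 otherwise. The weight $w_i$ is negative on $N_1$, positive on $N_2$ and zero elsewhere. *Unit weights* are $\pm1$. The optimum $z^*$ is the minimum over $P$ of

$$z(x)=\frac12\sum_{i\in V}|w_i|-g(x),\qquad\text{where}\qquad g(x)=\sum_{i\in V}w_i\left(\tfrac12-x_i\right).$$

We call $g(x)$ the *gain* of $x$, and write $g(K)$ for the maximum gain over a polyhedron $K$. If $T$ and $T'$ are double v-trees, the gains of $T'$ and $V\setminus T$ add up to $w(T)-w(T')$. Hence

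$$\text{one of } T,\ T',\ V\setminus T,\ V\setminus T' \text{ has gain at least } \tfrac12|w(T)-w(T')|. \tag{1}$$

**Definition 2** *Let $s_1,r_1,\ldots,s_p,r_p$ be distinct vertices, $p\ge2$. Assume that whenever $a\le b<c\le d$, every path from $s_a$ to $s_c$ meets every path from $r_b$ to $r_d$. Then $\sum_j x_{s_j}-\sum_j x_{r_j}\le1$ is a* $p$-cross. *Let $C$ be the set of points of $[0,1]^V$ satisfying all crosses, and let $Q=P_1\cap P_2\cap C$.*

**Definition 3** *Let $\rho\ge1$. An inequality $a^tx\le a_0$ valid for $P$ has* order $\rho$ *if each of its positive coefficients is at least $a_0/\rho$. Let $L_\rho$ be the set of points $x\in[0,1]^V$ such that both $x$ and $\mathbf 1-x$ satisfy all inequalities of order $\rho$. Let $Q_\rho=P_1\cap P_2\cap L_\rho$.*

Every valid inequality with integer coefficients and $a_0\le\rho$ has order $\rho$, however large its negative coefficients are. The crosses are valid [10, Theorem 6], so they have order 1. The $p$-separators of [10] and their liftings have the form $x(S)-\sum_{i\in R}\alpha_ix_i\le1$, up to complementing the variables. When valid, they have order 1 provided each $\alpha_i$ is an integer or is nonnegative. In particular,

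$$P\subseteq Q_\rho\subseteq Q\subseteq C .$$

## 3 Polyhedral Investigations

In this section $G$ is a 3-connected plane graph. An *arc* is the vertex-set of a path on the boundary of a face. We use three known facts.

* Faces are bounded by induced non-separating cycles [9]. Since all degrees are at least 3, every arc is a double v-tree.
* Vertices $s_1,r_1,\ldots,s_p,r_p$ in cyclic order on a face define a cross. Hence a double v-tree meets a face in an arc or not at all.
* The vertices of every cross lie on one face [10, Sec. 4.2]. Indeed, each quadruple in Definition 2 lies on a face [8], and two faces share at most two vertices.

### 3.1 The Windmill Instances

**Definition 4** *Let $m\ge4$. A* mill *has vertices $u_{i,h},t_{i,h},v_{i,h}$, where $i\in\{1,\ldots,m\}$ is taken modulo $m$ and the* level *$h$ ranges from $-4$ to $2m$. The vertices with a given letter and a given $i$ form a path in order of level, called a* column. *The other edges are:*

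* *$u_{i,h}t_{i,h}$ and $t_{i,h}v_{i,h}$, for every $h$;*
* *$v_{i,h}u_{i+1,h}$, for $h<0$;*
* *$u_{i,2m}v_{i,2m}$.*

*The terminals are the vertices $t_{i,h}$ with $h\ge1$. They have unit weights and belong to $N_1$ for odd $h$ and to $N_2$ for even $h$.*

Thus a mill is a cylindrical grid whose upper part has been slit into strips of width three. Each negative level is a cycle, called a *ring*, and level $-4$ is the *base*. The *blade* $B_i$ consists of the vertices with index $i$ and positive level. Its terminals form a path $M_i$. The vertices $u_{i,h},v_{i,h}$ with $h\ge-1$ bound a single face, the *rim*. All faces are bounded by cycles, and any two meet in at most a vertex or an edge. So a mill is 3-connected.

**Definition 5** *The instance $G_{m,q}$ consists of $q$ disjoint mills and two adjacent non-terminals $o_1,o_2$, the* poles. *In every mill, $o_1$ is joined to $u_{1,-4},t_{1,-4},v_{1,-4}$ and $o_2$ is joined to $u_{3,-4},t_{3,-4},v_{3,-4}$. The vertex $t_{2,-4}$ of each mill but the last is joined to $t_{4,-4}$ of the next one.*

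To draw $G_{m,q}$ in the plane, place the mills in a row between the poles, each with its base outermost. A mill together with the poles is 3-connected, and deleting both poles leaves a connected graph. So $G_{m,q}$ is 3-connected. It has $2m^2q$ terminals and $3m(2m+5)q+2$ vertices.

**Lemma 1** *On $G_{m,q}$, $g(P)\le3mq$.*

**Proof:** Since $w(V)=0$, the gain of a double v-tree $T$ is $-w(T)$. Consider one mill. At most two rim edges have exactly one end in $T$. So, for all but two blades, the rim path $B_i\setminus M_i$ is disjoint from $T$ or contained in $T$.

In the first case, a maximal subpath of $T\cap M_i$ that avoids $t_{i,1}$ is a component of $G[T]$. Hence $T\cap M_i$ is empty or a single subpath, and $|w(T\cap B_i)|\le1$. The second case follows by complementation, as $w(B_i)=0$. Each of the two other blades contributes at most $m$. ■

We now describe fractional points that the relaxations fail to cut off.

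**Definition 6** *Declare some mills to be* free. *An* $\varepsilon$-point *is a vector $x$ such that:*

* *$x_{o_1}=1$ and $x_{o_2}=0$;*
* *on each mill that is not free, $x$ is identically 0 or identically 1;*
* *on each free mill, $x_i=\frac12$ at non-terminals and $|x_i-\frac12|\le\varepsilon$ at terminals.*

**Lemma 2** *Every $\frac12$-point belongs to $P_1\cap P_2$.*

**Proof:** We construct a random v-tree with expected incidence vector $x$. Start with $o_1$ and the mills on which $x=1$.

In each free mill choose, uniformly and independently, one of the four rings and a letter $c\in\{u,t,v\}$. If $c\ne t$ let $c'=c$. Otherwise choose $c'$ uniformly from $\{u,v\}$. Take the ring, all vertices with letter $c$ at levels $h\le0$, and all vertices with letter $c'$ at levels $h\ge0$. This set is connected and adjacent to both poles.

A vertex of negative level is taken with probability $1-\frac34\cdot\frac23=\frac12$. Each $u_{i,h}$ and $v_{i,h}$ with $h\ge0$ is also taken with probability $\frac12$. The vertices $t_{i,0}$ are taken with probability $\frac13$, and the terminals are never taken. But every $t_{i,h}$ with $h\ge0$ always has a neighbor in the set, so these vertices can be added with whatever probabilities are still missing.

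Thus $x\in P_1$. Starting from $o_2$ shows in the same way that $\mathbf 1-x\in P_1$. ■

**Lemma 3** *Every $\frac1{14\rho}$-point belongs to $L_\rho$.*

**Proof:** Let $x$ be such a point, and let $x^0$ be obtained by resetting the terminals of the free mills to $\frac12$. Let $a^tx\le a_0$ have order $\rho$. Validity for the empty set gives $a_0\ge0$. The argument is symmetric in the poles, so it will also apply to $\mathbf 1-x$.

Call a subset $Z$ of a mill $W$ *flexible* if $Z\in\{\emptyset,W\}$, or if $Z$ and $W\setminus Z$ are each connected and adjacent to both poles. Put

$$\sigma_W=\max\{a(Z):Z\text{ flexible}\}-\tfrac12a(W).$$

Any choice of flexible sets in the free mills, together with the integral coordinates of $x^0$, gives a double v-tree. Therefore

$$a^tx^0+\sum_{W\text{ free}}\sigma_W\le a_0. \tag{2}$$

Fix a free mill $W$. Write $\sigma=\sigma_W$ and $\mu_i=\sum_{y\in M_i}|a_y|$. By (2), it suffices to show that $\sum_i\mu_i\le14\rho\sigma$.

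Flexible sets are closed under complementation in $W$, so $a(Z)-a(Z')\le2\sigma$ for any two of them. In particular $-a(W)\le2\sigma$. Let $I$ be the set of indices $i$ such that $M_i$ carries a positive coefficient.

*Step (a).* Let $Z_0$ consist of the vertices $t_{i,h}$ with $-3\le h\le0$, the ring of level $-3$ except $v_{4,-3}$, and the five-vertex base path from $v_{1,-4}$ to $u_{3,-4}$. Add to $Z_0$ an arbitrary initial segment of each $M_i$. The result is connected. So is its complement in $W$, in which the column of $v_{4,-3}$ joins the rim to the rest of the base. Both sets are adjacent to both poles, so they are flexible.

Compare two such sets. Independently for each $i$, the two initial segments can be chosen to differ by any subpath of $M_i$, with either sign. For $i\in I$ use one vertex with positive coefficient. For $i\notin I$ use all of $M_i$. This gives

$$|I|\,\frac{a_0}\rho+\sum_{i\notin I}\mu_i\le2\sigma. \tag{3}$$

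*Step (b).* The vertices of $M_i$ with positive coefficient, together with the $u$-vertices of $B_i$, form a double v-tree. The same holds with the $v$-vertices instead. Adding the two resulting inequalities gives

$$a(B_i)+\mu_i\le2a_0. \tag{4}$$

*Step (c).* Suppose $I\ne\emptyset$. Partition $W\setminus\bigcup_{i\in I}B_i$ into:

* the vertex $t_{1,-4}$;
* the rest of the base;
* the paths $t_{i,-3},\ldots,t_{i,0}$, for $i\in I$;
* the $|I|$ connected sectors that remain between these paths.

Each piece is a double v-tree of $G_{m,q}$. For the first piece this follows from 3-connectivity. When the second is removed, the mill stays attached to $o_1$ through $t_{1,-4}$. For the others, note that every path and sector is adjacent to the base, and every $B_i$ with $i\in I$ is adjacent to both a path and a sector.

There are $2|I|+2\le4|I|$ pieces. Together with (4), this gives $a(W)\le6|I|a_0-\sum_{i\in I}\mu_i$. Hence

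$$\sum_{i\in I}\mu_i\le6|I|a_0+2\sigma, \tag{5}$$

which also holds if $I=\emptyset$. By (3) and (5), $\sum_i\mu_i\le12\rho\sigma+2\sigma\le14\rho\sigma$. ■

**Theorem 1** *For every $k=2m^2$ with $m\ge4$, there is a 3-connected planar instance with maximum degree 4, $O(k)$ vertices and $k$ terminals of unit weight such that:*

*(i) the minimum of $z$ over $Q$ is 0, while $z^*\ge k/2-3\sqrt{k/2}$;*

*(ii) $g(Q_\rho)\ge\dfrac{\sqrt k}{30\rho}\,g(P)$ for every $\rho\ge1$.*

**Proof:** Take $G_{m,1}$ with its mill free. Let $x^\varepsilon$ be the $\varepsilon$-point with value $\frac12+\varepsilon$ on $N_1$ and $\frac12-\varepsilon$ on $N_2$. Its gain is $\varepsilon k$.

Every face has at most two vertices at which $x^{1/2}$ differs from $\frac12$. So $x^{1/2}$ satisfies all crosses, and it belongs to $Q$ by Lemma 2. With Lemma 1 this proves (i).

By Lemmas 2 and 3, $g(Q_\rho)\ge k/(14\rho)$. Since $g(P)\le3\sqrt{k/2}$, (ii) follows. ■

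So the relaxation $Q$ may report that every terminal can be connected when barely more than half can.

### 3.2 From $C$ to $P$: the Matching Upper Bound

The following lemma, proved in the appendix, allows the bound given by the crosses to be estimated one arc at a time.

**Lemma 4** *The vertices of a 3-connected plane graph can be partitioned into arcs, called* parts, *so that:*

*(i) every face meets at most 9 parts;*

*(ii) if $D_1,\ldots,D_j$ are subpaths of distinct parts and $|w(D_i)|\ge\theta$ for all $i$, then some double v-tree has gain at least $\theta\sqrt j/3000$.*

*The partition and the double v-tree can be found in polynomial time.*

**Theorem 2** *Let $G$ be a 3-connected plane graph whose terminals lie on $\tau$ faces. For any weights,*

$$g(C)\le45000\sqrt\tau\;g(P).$$

*A double v-tree with gain at least $g(C)/(45000\sqrt\tau)$ can be found in polynomial time.*

**Proof:** Let $x\in C$. We first show that the sum of $|x_i-x_{i'}|$ over the edges $ii'$ of any face is at most 2. If $x$ is not constant on the face, take one vertex from each plateau of local maxima and of local minima. They alternate as $s_1,r_1,\ldots,s_p,r_p$, and the sum equals $2\sum_j(x_{s_j}-x_{r_j})$. This is at most 2, by a cross if $p\ge2$ and by the bounds on $x$ if $p=1$.

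For a part $A$ with consecutive vertices $y_1,\ldots,y_n$, let $\theta_A=\max_l|w(\{y_1,\ldots,y_l\})|$. Summation by parts gives

$$\sum_{i\in A}w_i\left(\tfrac12-x_i\right)\le\theta_A\Big(\big|\tfrac12-x_{y_n}\big|+\sum_{l<n}|x_{y_l}-x_{y_{l+1}}|\Big)\le\tfrac52\theta_A .$$

By Lemma 4(i), at most $9\tau$ of the numbers $\theta_A$ are nonzero. Sort them as $\theta_1\ge\theta_2\ge\cdots$. For each $j$, apply Lemma 4(ii) to the subpaths attaining $\theta_1,\ldots,\theta_j$. If $\gamma$ is the best gain found, then $\theta_j\le3000\gamma/\sqrt j$ for all $j$. Therefore

$$g(x)\le7500\,\gamma\sum_{j\le9\tau}j^{-1/2}\le45000\sqrt\tau\,\gamma .\qquad■$$

**Corollary 1** *Over 3-connected planar instances with $k$ terminals, the worst value of $g(K)/g(P)$ is $\Theta(\sqrt k)$ for each of $K=C$, $K=Q$ and $K=Q_\rho$ with $\rho$ fixed. With unit weights, the largest value of $z^*-\min_{x\in K}z(x)$ is $k/2-\Theta(\sqrt k)$ for $K=C$ and for $K=Q$.*

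**Proof:** The upper bounds follow from Theorem 2, using $\tau\le k$ and, for unit weights, $g(K)\le k/2$. For the lower bounds, take the least $m\ge4$ with $2m^2\ge k$ in Theorem 1 and turn $O(m)$ terminals into non-terminals. The polyhedra are unchanged, $x^\varepsilon$ has gain $\varepsilon k$, and $g(P)$ remains $O(m)$. ■

## 4 Branch-and-Cut Trees

Consider an enumeration tree in which every inner node branches on one variable $x_i$. The relaxation at a node is $Q_\rho$, with the variables fixed by the branchings above it. Thus separation over $P_1$, $P_2$ and $L_\rho$ is exact and free of charge. The following count uses the standard device of many copies of one gap instance (see Basu et al. [2]). Lemmas 2 and 3 ensure that cuts spanning several copies do not defeat it.

**Theorem 3** *On $G_{m,q}$, every such tree with fewer than $2^{q/2}$ leaves has a leaf whose relaxation has gain greater than $\frac m{42\rho}\,g(P)$. For $m=2\lceil42\rho\rceil$, proving optimality requires $2^{\Omega(|V|/\rho^2)}$ leaves.*

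**Proof:** There are $2^q$ solutions with $x_{o_1}=1$ and $x_{o_2}=0$ that are constant on every mill. Some leaf is consistent with more than $2^{q/2}$ of them. A leaf that fixes variables in $f$ mills is consistent with at most $2^{q-f}$ of them. So this leaf fixes no variable in more than $q/2$ mills.

Take one solution consistent with the leaf and declare those mills free. Give their terminals the values $\frac12\pm\frac1{14\rho}$, as in Theorem 1. By Lemmas 2 and 3, the resulting point is feasible at the leaf. Its gain exceeds $qm^2/(14\rho)$, and Lemma 1 gives the first claim.

If $m\ge84\rho$, the gain exceeds $6mq\ge g(P)+3mq$. The LP value at the leaf is then below $z^*-1$, so the leaf cannot be pruned. ■

The second claim also holds when the primal lifting of [10, Theorem 8] is applied to separators valid for $P_1$ or $P_2$. Such a cut for $P_1$ is satisfied by every v-tree that contains the vertices fixed to 1 and misses fewer than $z^*$ terminals of $N_1$. In Lemma 2, add all the $N_1$-terminals of a free mill with probability $\frac1{7\rho}$, and a uniformly random half of them otherwise. The expectation is unchanged. Every v-tree produced now contains more than $qm^2/4\ge3mq\ge|N_1|-z^*$ terminals of $N_1$, so the cut is satisfied. The case of $P_2$ is symmetric.

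## 5 Final Remarks

The crosses are needed in Theorem 2. Take a wheel whose outer cycle consists of $k$ alternating terminals of unit weight, so that $g(P)=1$. Consider the point with value $\frac23$ on $N_1$, $\frac13$ on $N_2$ and $\frac12$ at the hub. It is a convex combination of four v-trees: the hub with $N_1$, the outer cycle, the hub alone and the empty set, with coefficients $\frac13,\frac13,\frac16,\frac16$. By symmetry it lies in $P_1\cap P_2$, and its gain is $k/6$. The crosses thus reduce the worst factor from order $k$ to order $\sqrt k$. The extended formulation (EF) of [10] escapes none of our lower bounds, since its projection contains $P_1\cap P_2$.

Nor can 3-connectivity be dropped. Take an even number of pairs $\{u_i,v_i\}$, and join any two vertices in the same or in consecutive pairs. This chain of copies of $K_4$ is planar and biconnected. Put the odd pairs in $N_1$ and the even pairs in $N_2$, with unit weights. A double v-tree and its complement each meet an interval of pairs, so $g(P)\le2$. The point with values $\frac23$ on $N_1$ and $\frac13$ on $N_2$ is the average of $\emptyset$, $N_1\cup\{u_i\}_i$ and $N_1\cup\{v_i\}_i$. By symmetry it lies in $P_1\cap P_2$, and it satisfies every 2-cross.

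This graph has no larger crosses. Indeed, in each quadruple of Definition 2, either the two $s$-vertices or the two $r$-vertices must form a pair. This can happen for at most four of the five quadruples of a 3-cross. Hence $g(Q)\ge k/6$ here as well.

These are worst-case results, and they do not conflict with the small gaps observed in [10] on random grids. We have not tried to optimize the constants. We do not know whether the crosses give a constant factor on 4-connected planar graphs.

## Appendix

The proof of Lemma 4 uses the following known structure (Di Battista et al. [5], Felsner [6]). Choose as outer face a face with at most 5 vertices. Let $b_1,b_2,b_3$ be three of its vertices in clockwise order, and attach to each a ray going to infinity. One can compute in polynomial time a *Schnyder wood*. It directs each edge in one or both ways and gives each direction a color in $\{1,2,3\}$, taken modulo 3. Opposite directions get different colors, and:

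* **(S1)** Each vertex $v$ has exactly one outgoing edge $e_i(v)$ of each color $i$, where $e_i(b_i)$ is the ray. The three occur in clockwise order. An edge entering $v$ in color $i$ lies in the closed clockwise sector $[e_{i+1}(v),e_{i-1}(v)]$.
* **(S2)** Color $i$ forms a spanning tree directed towards $b_i$. The tree paths $\pi_1(v),\pi_2(v),\pi_3(v)$ from $v$ to the roots pairwise share only $v$.
* **(S3)** Deleting three suitable edges from the boundary of a bounded face leaves three paths, possibly trivial, one for each color $i$. The path for $i$, called the *$i$-side*, is directed in color $i+1$ one way and in color $i-1$ the other way.

**Proof of Lemma 4(i):** Let $y$ be an interior vertex of the $i$-side of a face. Then this face fills the sector $[e_{i+1}(y),e_{i-1}(y)]$, and the two edges of the sector enter $y$ in colors $i-1$ and $i+1$, respectively. This can hold for only one $i$. So the interiors of the sides are pairwise disjoint.

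The parts are the nonempty interiors of sides and the remaining single vertices. A bounded face consists of at most 3 such interiors and at most 6 other vertices. The outer face has at most 5 vertices. ■

**Definition 7** *For $v\ne b_1$, the* roof *of $v$ is the path $\pi_2(v)\cup\pi_3(v)$. Together with the rays at $b_2$ and $b_3$ it splits the plane in two. Let $R(v)$ be the closed region that does not contain $b_1$, and let $R^\circ(v)$ be its interior. Write $y^+$ for the head of $e_1(y)$.*

At a vertex $y$ of the roof, $R(v)$ occupies a sector bounded by the two roof edges, counting the rays as edges. By (S2), this sector is $[e_2(v),e_3(v)]$ at $y=v$. Following the roof and using (S1), we see that the sector always contains $[e_2(y),e_3(y)]$. It is contained in $[e_2(y),e_1(y)]$ if $y\in\pi_2(v)$, and in $[e_1(y),e_3(y)]$ if $y\in\pi_3(v)$. This has three consequences.

* **(R1)** *If $y\in R(v)$, then $R(y)\subseteq R(v)$. If $y^+\in R(v)$, then the edge $yy^+$ lies in $R(v)$.* Both hold because $R(v)$ contains the sector $[e_2,e_3]$ at each of its vertices.
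* **(R2)** *If $y\notin R^\circ(v)$ and $y^+\in R(v)$, then $y^+$ immediately precedes $y$ on $\pi_2(v)$ or on $\pi_3(v)$.* Indeed, by (R1), $y$ is on the roof and $e_1(y)$ is in its sector. So $e_1(y)$ is the entering roof edge. In particular, $v^+\notin R(v)$.
* **(R3)** *If $u\in R^\circ(v)$, then $\pi_2(u)$ avoids $\pi_3(v)$, and $\pi_3(u)$ avoids $\pi_2(v)$.* Indeed, $\pi_2(u)$ stays in $R(v)$, and an edge of $R(v)$ that enters a vertex of $\pi_3(v)$ in color 2 must itself be an edge of $\pi_3(v)$. The other statement is symmetric.

**Definition 8** *A family of disjoint arcs is* scattered *if no face meets two of them and none meets the outer face. It is* switchable *if there are disjoint v-trees $X$ and $Y$, avoiding all members, such that every member is adjacent to both.*

*A scattered family is* straight *if each member lies in the interior of a 1-side and the following holds for all vertices $v,y$ of members: if $y$ is on the roof of $v$, then the roof edges at $y$ are $e_2(y)$ and $e_3(y)$.*

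**Lemma 5** *A scattered switchable family $\mathcal D$ yields a double v-tree with gain at least $\frac12\sum_{D\in\mathcal D}|w(D)|$.*

**Proof:** For $D\in\mathcal D$, the graph $G-D$ is connected. So the boundary of its face containing $D$ is connected. This boundary includes all neighbors of $D$. Each of its vertices shares a face of $G$ with $D$, so it avoids the other members. Paths can therefore be rerouted around every member, and $G-\bigcup\mathcal D$ is connected.

Grow $X$ and $Y$ until they partition this graph. Then $X$ together with any subfamily is a double v-tree. Apply (1) to the subfamilies of positive and of negative weight. ■

**Lemma 6** *Let $\mathcal D$ be a scattered family of $n$ arcs that is straight or consists of single vertices. Then $\mathcal D$ has a switchable subfamily with at least $\sqrt n/5$ members.*

**Proof:** All vertices of a member have the same roof, and such a roof contains every member that it meets. Represent each member by one of its vertices. Put $d\prec d'$ if $d\in R^\circ(d')$. By (R1) this is a strict partial order, so it has a chain or an antichain with at least $\sqrt n$ elements.

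*Case (a): a chain.* If $d\prec d'$, then $d$ is not on the roof of $d'$, and $d'\notin R(d)$ by (R1). So no roof in the chain meets another member of the chain. Let $X$ be the union of the paths $\pi_3(d)$ and $Y$ the union of the paths $\pi_2(d)$, each path without its initial portion inside the member of $d$. These sets are connected through $b_3$ and $b_2$, respectively. They are disjoint by (S2) and (R3). The chain is switchable.

*Case (b): an antichain $A$.* Let $Y$ be the set of vertices outside $\bigcup_{d\in A}R(d)$. It contains $b_1$, and by (R1) it is closed under $y\mapsto y^+$. So $Y$ is connected. Let $A_1=\{d\in A:d^+\in Y\}$.

*Step (b.1): $A_1$ is switchable.* For $d\in A_1$, follow $\pi_3(d)$ from its first vertex outside the member of $d$ to $b_3$. Whenever it crosses another member $D'$, go around $D'$ along the faces at $D'$ on the side of $R(d)$. These faces form a fan if $D'$ is a single vertex, and there is just one in the straight case. They are bounded, so they lie in $R(d)$. They meet no member but $D'$. The union $X$ of the resulting walks is connected and avoids $Y$ and all members. Both $X$ and $Y$ are adjacent to each member represented in $A_1$.

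If the family is straight, then $e_1(d)$ is never a roof edge. So $A=A_1$ by (R2), and we are done. From now on all members are single vertices. Let $F$ be the set of $d\in A$ that lie on no path $\pi_3(v)$ with $v\in A\setminus\{d\}$.

*Step (b.2): $F$ is switchable.* Let $X=\bigcup_{d\in F}(\pi_3(d)\setminus\{d\})$. This set is connected, avoids $F$ and $Y$, and is adjacent to every $d\in F$.

Fix $d\in F$ and write $\pi_1(d)=y_0,y_1,\ldots$. Let $j$ be the least index such that $y_j$ has a neighbor in $Y$. Then none of $y_0,\ldots,y_j$ is in $Y$. By (R2) and induction, none lies in $R^\circ(v)$ for any $v\in A$.

Suppose $y_h\in R(v)$, with $1\le h\le j$ and $v\in A$. By (R1) and (R2), $y_h,\ldots,y_0$ is a directed subpath of $\pi_2(v)$ or of $\pi_3(v)$. Since $d\in F$, we conclude that

$$y_h\in R(v)\ \Longrightarrow\ y_h,\ldots,y_0\text{ is a directed subpath of }\pi_2(v). \tag{6}$$

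In particular, $y_1,\ldots,y_j$ avoid $X$, and $e_2(y_h)=y_hy_{h-1}$.

Now let $0<h<j$. An edge strictly inside the sector $[e_1(y_h),e_2(y_h)]$ would enter $y_h$ in color 3. By the choice of $j$, its tail would lie in some $R(v)$ with $v\in A$. By (R1), so would the whole edge. But (6) then gives $y_h\in\pi_2(v)$, where $R(v)$ is confined to $[e_2(y_h),e_1(y_h)]$. So there is no such edge.

It follows that $y_0,\ldots,y_j$ lie on one face, so $y_1,\ldots,y_j$ are not members. Adding these vertices to $Y$, for every $d\in F$, gives the second v-tree.

*Step (b.3): counting.* For $i=2,3$, let $A_i$ be the set of $d\in A$ such that $d^+$ immediately precedes $d$ on $\pi_i(v)$ for some $v\in A$. By (R2), $A=A_1\cup A_2\cup A_3$. We assert that $|A_2|\le2|F|$.

For $d\in A$, let $\Lambda(d)=\{f\in F:d\in\pi_3(f)\}$. These sets are nonempty. They are nested for vertices comparable in the tree of color 3, and disjoint for incomparable ones. A laminar family of nonempty subsets of $F$ has at most $2|F|$ distinct sets. So it suffices to show that $\Lambda(d)\ne\Lambda(d')$ for distinct $d,d'\in A_2$ with $d\in\pi_3(d')$.

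Choose $v\in A$ such that $(d')^+$ immediately precedes $d'$ on $\pi_2(v)$. No vertex before $d'$ on this path is in $R(d')$, since (R1) would then put $(d')^+$ in $R(d')$. With (S2), this gives $\pi_2(v)\cap\pi_3(d')=\{d'\}$. Hence $v\notin\pi_3(d')$ and $d\notin\pi_2(v)$. Also $d'\notin\pi_3(v)$, so $\Lambda(v)$ is disjoint from $\Lambda(d')$.

On the other hand, $d\in R(d')\subseteq R(v)$. As $A$ is an antichain, $d$ is on the roof of $v$, hence on $\pi_3(v)$. So $\Lambda(v)\subseteq\Lambda(d)$, and the assertion follows.

Reflecting the drawing and exchanging colors 2 and 3 gives a switchable set $F'$ with $|A_3|\le2|F'|$. Thus $|A|\le|A_1|+2|F|+2|F'|$, and one of $A_1,F,F'$ has at least $|A|/5$ elements. ■

**Proof of Lemma 4(ii):** If $j<10$, apply (1) to $D_1$ and $\emptyset$. Otherwise discard the at most 5 arcs meeting the outer face. There remain $n_0\ge j/2$ arcs.

Say that two arcs *conflict* if some face meets both. The incidence graph between arcs and faces is planar and bipartite. So the faces meeting exactly two arcs cause at most $3n_0$ conflicts. For the faces meeting $\delta\ge3$ arcs, Euler's formula gives $\sum(\delta-2)\le2n_0$. By part (i), $\delta\le9$, so $\binom\delta2\le6(\delta-2)$. There are thus at most $15n_0$ conflicts. Greedy selection by minimum degree yields a scattered family of at least $n_0/31$ arcs.

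Each arc lies in the interior of a side of one of three colors, or is one of the remaining single vertices. Keep the most numerous of these four kinds, with $n\ge j/248$ arcs. For the last kind, Lemmas 5 and 6 finish the proof. Otherwise rotate the colors so that all arcs lie in 1-sides.

For $i=2,3$, let $K_i$ be the union of the paths $\pi_i(v)$ over all vertices $v$ of the arcs. Each arc is a directed path in color $i$. So $K_i$ is a directed tree with at most $n$ sources, and fewer than $n$ of its vertices have indegree at least 2. Mark these vertices for $i=2,3$. At least $n/2$ arcs contain at most three marks. Keep those arcs, and mark their ends too.

Each kept arc splits into at most 9 pieces: its marked vertices and its maximal unmarked subpaths. Choose from each arc a piece whose weight has absolute value at least $\theta/9$.

The only edge of $K_2$ entering an unmarked vertex $y$ is the one along its arc, namely $e_3(y)$. Likewise, the only edge of $K_3$ entering $y$ is $e_2(y)$. So the chosen unmarked pieces form a straight family, while the other chosen pieces are single vertices. One of these two families has at least $n/4\ge j/992$ members. Lemmas 5 and 6 give a double v-tree with gain at least

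$$\frac12\cdot\frac\theta9\cdot\frac15\sqrt{\frac j{992}}\ \ge\ \frac{\theta\sqrt j}{3000}.$$

The chain or antichain in Lemma 6 is obtained by layering the order by height. Every other step is a graph search or a greedy selection, so the construction takes polynomial time. ■
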